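# Critical exponents of the nonlinear filter and of the value of information near perfect correlation

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 60G35, 93E11, 91G10, 37H15.

*Key words and phrases.* Nonlinear filtering, partial information, value of information, moment Lyapunov exponent, reflected Brownian motion, rates spread.

**Abstract**

We consider a stock with constant volatility whose appreciation rate is a function of a hidden, stationary, mean reverting scalar diffusion. The coefficients have bounded first and second derivatives, and the two driving noises have correlation $\sqrt{1-\varepsilon^2}$. We determine the order of the long-run filtering error $2V$ as $\varepsilon\to0$. Let $\lambda$ be the Lyapunov exponent of the equation that rebuilds the factor from prices at $\varepsilon=0$, and let $\alpha$ be the modulus of the nonzero root of its moment Lyapunov function. If $\lambda\ne0$ and $\alpha<2$, then, outside two explicit degenerate cases, $V-\lambda^+$ has exact order $\varepsilon^\alpha$. Every $\alpha\in(0,2)$ occurs. If $\lambda=0$ and that equation is nonlinear, then $V\sim s^2/(2\log(1/\varepsilon))$ with an explicit $s>0$. When the appreciation rate is a bi-Lipschitz function of the factor, the loss of a logarithmic investor is comparable to $V$ for every fixed saving/borrowing spread. For bi-Lipschitz rates, strongly dissipative factors and $\lambda<0$, we also find the exponent in every dimension.

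## 1 Introduction

In Merton's portfolio problem [18] the appreciation rate of the stock is known. When only prices are observed it must be filtered, and the resulting problem has been solved in many settings (cf. Lakner [16], Brendle [5]). Xiong and Yang [25] let the appreciation rate be a nonlinear diffusion correlated with the price, and found the optimal logarithmic strategy when borrowing costs more than saving earns.

Their strategy does not tell us how much the investor loses by not seeing the appreciation rate. That depends on the error of the filter, which they give only for linear coefficients ([25], Remark 2.2). Their formula has one singular point, where the two noises are perfectly correlated and a certain combination of the coefficients vanishes. Perfect correlation is also a standard approximation in models of predictable returns (cf. Wachter [23]). The *aim* of this article is to find the error of the nonlinear, generally infinite-dimensional, filter near perfect correlation. The linear formula turns out to give the wrong orders of magnitude.

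For linear systems, the limiting accuracy of filters is described by Kwakernaak and Sivan [15] and Braslavsky et al [4]. For nonlinear systems, Zeitouni and Dembo [26] and van Handel [22] study whether the error vanishes with the observation noise. Sorokin [21] gives a Lyapunov exponent criterion for recovering the state in two volatility models, excluding the case of a zero exponent. Wan et al [24] relate the error to an information rate, which in the nonlinear case must be computed from the filter itself. Small noise estimates such as those of Picard [20] rest on detectability conditions and reproduce the orders of the linear theory. To our knowledge, none of the rates below was known.

Let the price $S_t$ and the hidden factor $X_t$ satisfy

$$dS_t=\mu_tS_t\,dt+\sigma S_t\,dW_t,\qquad \mu_t=\sigma h(X_t),\tag{1.1}$$

$$dX_t=c(X_t)\,dt+\rho\,dW_t+\varepsilon\,dB_t,\qquad \rho=\sqrt{1-\varepsilon^2}.\tag{1.2}$$

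Here $W,B$ are independent Brownian motions, $0\le\varepsilon\le1/2$, and $\sigma>0$ is constant. (A volatility depending on $\mu_t$ leads to a different kind of filter, cf. Crisan et al [6], and is not treated here.) Except in Section 5 we assume

**(H)** *The functions $c,h\in C^2(\mathbb R)$ have bounded first and second derivatives, and $xc(x)\le C-\kappa x^2$ for some $\kappa>0$. The variable $X_0$ is independent of $(W,B)$ and has the invariant density $p(x)\propto\exp(2\int_0^xc)$.*

If $|h'|$ is bounded away from zero, then $\mu_t$ is itself a diffusion of the form considered in [25]. Its correlation with the price has the sign of $h'$.

The investor saves at a constant rate $r$ and borrows at a constant rate $R\ge r$. If she keeps the proportion $\xi_t$ in the stock, her wealth $\mathcal X_t$ obeys

$$d\mathcal X_t/\mathcal X_t=\big(r+\xi_t(\mu_t-r)-(R-r)(\xi_t-1)^+\big)dt+\sigma\xi_t\,dW_t.$$

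**Definition 1.1.** *A strategy is* admissible *for a filtration if it is progressively measurable and $\mathbb E\int_0^T\xi_t^2dt<\infty$. The* value of information *$\Delta(T)$ is the supremum of $\mathbb E\log\mathcal X_T$ for the filtration of $(X_0,W,B)$, minus the supremum for $\mathcal G_t=\sigma(S_u:u\le t)$.*

Put

$$m_t=\mathbb E(\mu_t|\mathcal G_t),\qquad e(t)=\sigma^{-2}\,\mathbb E(\mu_t-m_t)^2,\qquad V=\tfrac12\lim_{t\to\infty}e(t).$$

The limit exists because stationarity makes $e$ nonincreasing. Without a spread, $V=\lim\Delta(T)/T$. Our results are expressed through

$$a=c'-h',\qquad A_t=\int_0^ta(X_u)\,du,\qquad \lambda=\int ap,\qquad \Lambda(q)=\lim_{t\to\infty}\frac1t\log\mathbb Ee^{qA_t}.$$

When $\lambda\neq0$, let $\alpha$ be the modulus of the nonzero root of $\Lambda$, with $\alpha=\infty$ if there is none. We write $L=\log(1/\varepsilon)$.

For linear $c$ and $h$, the Riccati equation gives $V=\lambda^++O(\varepsilon^2)$ if $\lambda\ne0$. It gives $V\asymp\varepsilon$ if $\lambda=0$, and $e(t)\sim1/t$ if $\lambda=\varepsilon=0$. Under (H) we prove the following.

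- If $\lambda\ne0$, $\alpha<2$, and neither $h$ nor $h-2c$ is constant, then $V-\lambda^+\asymp\varepsilon^\alpha$ (Theorem 3.2, which also covers $\alpha\ge2$).
- If $\lambda=0$ and $a\not\equiv0$, then $V\sim s^2/(2L)$, and at $\varepsilon=0$ we have $e(t)\sim s\sqrt{2/(\pi t)}$. The constant $s$ and the crossover between the two phases are explicit (Theorem 4.1).
- If $|h'|$ is bounded away from zero, a fixed spread changes $\Delta(T)$ by at most a constant factor (Theorem 6.1).

The picture behind these laws is simple. An error in the estimate of $X$ is multiplied by $e^{A_t}$. The noise $B$ creates errors of size $\varepsilon$, while prices correct an error only when it nears size one. So the logarithm of the error wanders between walls at $-L$ and $0$, and $V$ is the rate at which the upper wall pushes.

The same singularities appear for products of random $2\times2$ matrices in disordered Ising chains (cf. Derrida and Hilhorst [8], Genovese et al [9], Giacomin and Greenblatt [10]). The role of the root of $\Lambda$ in two-point motions is due to Baxendale and Stroock [2]. Our filter has no such finite-dimensional description, and we never solve its equation. We estimate a mutual information instead.

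The paper is arranged as follows. Section 2 contains a duality and three general bounds. Sections 3 and 4 treat $\lambda\ne0$ and $\lambda=0$. Section 5 treats several stocks, and Section 6 returns to the investor.

## 2 Filtering setup

We shall need to perturb $h$. So let $g$ be any function with bounded first and second derivatives, and let

$$dY_t=g(X_t)\,dt+dW_t,\qquad Y_0=0.$$

For $g=h$, the process $Y$ generates $\mathcal G_t$. Let $\hat g_t$ be the conditional mean of $g(X_t)$ given $Y$ up to time $t$, put $e(t)=\mathbb E|g(X_t)-\hat g_t|^2$, and define $V=V(g)$ as before. With $f=c-\rho g$,

$$dX_t=f(X_t)\,dt+\rho\,dY_t+\varepsilon\,dB_t.\tag{2.1}$$

This equation is solved path by path, so $X$ is a nonanticipative function of $(X_0,B,Y)$. By Girsanov's theorem, on $[0,T]$,

$$dP=\exp\Big(\int_0^Tg(X)\,dY-\frac12\int_0^T|g(X)|^2dt\Big)\,dP_0,\tag{2.2}$$

where under $P_0$ the variables $X_0,B,Y$ are independent and $B,Y$ are Brownian motions.

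We also use the independent Brownian motions $N=\rho W+\varepsilon B$ and $N'=\varepsilon W-\rho B$. Thus $W=\rho N+\varepsilon N'$ and $B=\varepsilon N-\rho N'$. The path of $X$ determines $N$ and is independent of $N'$.

Write $I(\cdot\,;\cdot)$ for mutual information, with $Y$ restricted to $[0,T]$. Let $H_T$ be the relative entropy of the law of $Y$ with respect to Wiener measure. The theorem of Kadota, Zakai and Ziv [14] for the Gaussian channel with feedback, applied to the message $(X_0,B)$, gives

$$I_T:=\frac12\int_0^Te(t)\,dt=\frac T2\,\mathbb E|g(X_0)|^2-H_T=I(X_0,B;Y).\tag{2.3}$$

Likewise, $I(B;Y|X_0)$ is half the integrated error of an observer who also knows $X_0$. By the Markov property, her error at time $t$ is at most $e(t+u)$ for every $u\ge0$. Therefore

$$I(B;Y|X_0)\le TV\le I_T,\qquad I_T/T\to V.\tag{2.4}$$

Constants $C$ may change from line to line and do not depend on $\varepsilon$ or on time. Apart from Lemma 2.1, this section holds for $\mathbb R^d$-valued processes as well.

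The first lemma exchanges the phases $\lambda>0$ and $\lambda<0$. Time reversal of filters is also used by Newton [19].

**Lemma 2.1.** *In dimension one, $V(g)=V(2\rho c-g)+\rho\int(\rho c'-g')\,p$.*

Proof: We have

$$Y_t=\rho(X_t-X_0)+\int_0^t(g-\rho c)(X_u)\,du+\varepsilon N'_t.$$

The stationary scalar diffusion $X$ is reversible. Hence $(Y_{T-t}-Y_T)_{t\le T}$ has the law of the observation in the model with $g^*=2\rho c-g$. This reversal preserves Wiener measure, so both models have the same $H_T$. By (2.3),

$$I_T(g)-I_T(g^*)=\frac T2\int(g^2-g^{*2})\,p=2\rho T\int c\,(g-\rho c)\,p.$$

Integrate by parts using $p'=2cp$, and divide by $T$. $\square$

The next bound is a version, for feedback channels, of an idea of Haussler and Opper [13]. It allows a good predictor to be chosen with hindsight.

**Lemma 2.2.** *Let $\mathcal M$ be a function of $(X_0,B)$. Let $g^\theta_t$ be a measurable family of predictors with bounded paths on $[0,T]$, each a function of $\mathcal M$ and of $Y$ up to time $t$. Put $Q_\theta=\int_0^T|g_t^\theta-g(X_t)|^2dt$. For every probability measure $\pi(d\theta)$ and every $\gamma>0$,*

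$$I(X_0,B;Y|\mathcal M)\le\Big(1+\frac1\gamma\Big)\,\mathbb E\Big[-\log\int e^{-\gamma Q_\theta/2}\,\pi(d\theta)\Big].$$

Proof: The function $\int\exp(\int g^\theta dY-\frac12\int|g^\theta|^2dt)\,\pi(d\theta)$ is a subprobability density with respect to Wiener measure. Substituting it for the conditional density of $Y$ given $\mathcal M$ can only increase the expression defining the information. Thus the left side is at most $-\mathbb E\log Z_1$, where

$$Z_1=\int e^{M_\theta-Q_\theta/2}\,d\pi,\qquad M_\theta=\int_0^T(g^\theta-g(X))\,dW.$$

Let $Z_2=\int e^{-\gamma M_\theta-\gamma^2Q_\theta/2}d\pi$. Since $W$ is independent of $(X_0,B)$, we have $\mathbb EZ_2\le1$, and so $\mathbb E\log Z_2\le0$. Hölder's inequality gives

$$\int e^{-\gamma Q_\theta/2}d\pi\le Z_1^{\gamma/(1+\gamma)}Z_2^{1/(1+\gamma)}.$$

Take logarithms and expectations. $\square$

For lower bounds we use a two-point form of the perturbation method of Bobrovsky and Zakai [3]. Given a bounded deterministic function $v$, let $\Theta$ replace $B$ by $B+\int v\,dt$ and leave $X_0$ and $Y$ unchanged. Then $X\circ\Theta=X+D$, where

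$$\dot D=f(X+D)-f(X)+\varepsilon v,\qquad D_0=0.\tag{2.5}$$

Put $\delta_t=g(X_t+D_t)-g(X_t)$ and

$$Z=\exp\Big(\int_0^T\delta\,dW-\int_0^Tv\,dB-\frac12\int_0^T(|\delta|^2+|v|^2)\,dt\Big).$$

**Lemma 2.3.** *If the events $G,G'$ satisfy $G\subset G'\cap\Theta^{-1}G'$, then*

$$\mathbb E\big[|g(X_T)-\hat g_T|^2;G'\big]\ge\tfrac14\,\mathbb E\big[|\delta_T|^2(1\wedge Z);G\big].$$

Proof: By (2.2) and the Cameron–Martin formula, $\mathbb E\Psi=\mathbb E[Z\,\Psi\circ\Theta]$ for $\Psi\ge0$. Write the left side in both ways and add. Since $\Theta$ does not change $\hat g_T$, the inequality $|x|^2+|x+\delta|^2\ge|\delta|^2/2$ gives the claim. $\square$

The last lemma reduces the stationary problem to the fate of a single small error.

**Lemma 2.4.** *Let $\mathcal R\ge1$ be a functional of $(X_t)_{t\ge0}$ with $\mathbb E\log^2\mathcal R\le C$. Suppose that every solution of $\dot D=f(X+D)-f(X)$ with $\mathcal R|D_0|\le1$ satisfies $\int_0^\infty|D|^2dt\le\mathcal R^2|D_0|^2$. Then*

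$$V\le C\,\mathbb E\log(1+\varepsilon^2\mathcal R^2).$$

Proof: Let $T$ be an integer. Split the message into $\mathcal M_{-1}=X_0$ and the increments $\mathcal M_k$ of $B$ on $[k,k+1]$. These are independent, so the chain rule gives

$$I_T=\sum_kI(\mathcal M_k;Y|\mathcal M_j,\,j<k)\le\sum_kI(\mathcal M_k;Y|\mathcal M_j,\,j\ne k).\tag{2.6}$$

Fix $k\ge0$. Define $X^\theta$ by solving (2.1) with the $dB$ term omitted on $[k,k+1]$, and with a jump $\varepsilon\theta$ added at time $k+1$. Apply Lemma 2.2 with $g^\theta=g(X^\theta)$, $\gamma=1$, and $\pi$ standard Gaussian.

Let $\beta=\sup_{u\le1}|B_{k+u}-B_k|$. By Gronwall's inequality, $|X^\theta-X|\le C\varepsilon\beta$ on $[k,k+1)$. At time $k+1$ the difference equals $\varepsilon(\theta-\theta_0)$, where $|\theta_0|\le C\beta$. Put $x=\varepsilon\mathcal R$, with $\mathcal R$ computed from the path after time $k+1$. Then

$$Q_\theta\le C\varepsilon^2\beta^2+Cx^2|\theta-\theta_0|^2\qquad\text{whenever }x|\theta-\theta_0|\le1.$$

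If $x(1+\beta)$ is below a small constant, integrate the bound

$$e^{-Q_\theta/2}\ge e^{-C\varepsilon^2\beta^2}\big(1-Cx^2|\theta-\theta_0|^2\big),$$

which holds for all $\theta$. Otherwise, integrate $e^{-Q_\theta/2}$ only over the ball of radius $1\wedge x^{-1}$ about $\theta_0$. In both cases

$$-\log\int e^{-Q_\theta/2}d\pi\le C(1+\beta)^4\log(1+x^2).$$

Now use $B=\varepsilon N-\rho N'$. The part of $\beta$ due to $N'$ is independent of $x$. The part due to $N$ contributes $O(\varepsilon^4)$ to the expectation, by the Cauchy–Schwarz inequality. So the $k$-th term of (2.6) is at most $C\,\mathbb E\log(1+\varepsilon^2\mathcal R^2)$.

For $k=-1$, start (2.1) at $\theta$. The same estimate, with $x=\mathcal R$ and $\beta=|X_0|$, bounds this term uniformly in $T$. Divide by $T$ and let $T\to\infty$. $\square$

## 3 Filtering error away from the critical point

Let $\mathcal L=\frac12\partial^2+c\,\partial$. On $L^2(p)$, the operator $\mathcal L+qa$ is unitarily equivalent to $\frac12\partial^2-\frac12(c^2+c')+qa$. Since $c^2$ grows quadratically, its spectrum is discrete. Its top eigenvalue is simple, with a positive eigenfunction $\psi_q$ satisfying $\int(1+x^2)\psi_q^2p<\infty$.

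By the Feynman–Kac formula this eigenvalue is $\Lambda(q)$, and

$$\mathbb Ee^{qA_t}\le e^{t\Lambda(q)}.\tag{3.1}$$

The function $\Lambda$ is convex and analytic, with $\Lambda(0)=0$ and $\Lambda'(0)=\lambda$. Also $\Lambda(q)/q\to\sup a$ as $q\to\infty$, and $\Lambda(q)/q\to\inf a$ as $q\to-\infty$. Hence, for $\lambda\ne0$, we have $\alpha<\infty$ exactly when $a$ changes sign.

Extend $X$ and $A$ to negative times by stationarity. The map $\Theta$ leaves this part of the path unchanged. Given a compact interval $\mathcal J$ of positive length and a constant $K$, let $G(y,t)$ be the event that

$$X_t\in\mathcal J,\qquad y\le A_t\le y+K,\qquad \sup_{[0,1]}|X|\le K,$$

$$\int_{-\infty}^te^{-A_u}du\le K,\qquad\int_0^t(1+|X_u|)e^{A_u-y}du\le K.$$

**Lemma 3.1.** *Suppose that $\lambda<0$ and $\alpha<\infty$. Then*

*i) $P(\int_0^\infty e^{A_t}dt>x)\le Cx^{-\alpha}$ for all $x>0$;*

*ii) for every $\mathcal J$ there is $K$ such that $\int_1^\infty P(G(y,t))\,dt\ge K^{-1}e^{-\alpha y}$ for all $y\ge0$.*

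Proof: Cut a path started at $0$ into independent cycles, each going to $1$ and then back to $0$. Let $\zeta_n$ be the increment of $A$ over the $n$-th cycle, and put $\Sigma_n=\zeta_1+\dots+\zeta_n$.

Since $\Lambda(\alpha)=0$, the process $e^{\alpha A_t}\psi_\alpha(X_t)/\psi_\alpha(X_0)$ is a martingale. It defines a law $\tilde P$ under which $X$ is a nonexploding diffusion with finite speed measure $\psi_\alpha^2p$, and hence is positive recurrent. So $\mathbb Ee^{\alpha\zeta_1}=1$, and $\tilde P$ weights each cycle by $e^{\alpha\zeta_n}$. The integral of $1+|X|$ over a cycle has finite $\tilde P$-mean. In particular $\tilde{\mathbb E}|\zeta_1|<\infty$.

The function $a$ takes both signs, and a cycle may linger near any point for any length of time. So $\zeta_1$ has full support. Jensen's inequality applied to $\tilde{\mathbb E}e^{-\alpha\zeta_1}=1$ then gives $\tilde{\mathbb E}\zeta_1>0$.

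i) Let $\tau_z$ be the hitting time of $z$. A Dirichlet condition at $z$ strictly lowers the top eigenvalue of $\mathcal L+\alpha a$. Hence, for the stationary process, $\mathbb E[e^{\alpha A_n};\tau_z>n]$ decays exponentially. As $a$ is bounded, $\int_0^{\tau_z}e^Adt$ and $e^{A_{\tau_z}}$ have finite moments of order $\alpha$. By the strong Markov property the same holds from any fixed starting point, and therefore for a whole cycle.

Goldie's theorem ([11], Theorem 4.1) concerns i.i.d. nonnegative pairs $(M_n,Q_n)$ with $\mathbb EM_1^\alpha=1$, $\mathbb EM_1^\alpha\log^+M_1<\infty$, $\mathbb EQ_1^\alpha<\infty$ and $\log M_1$ nonarithmetic. It states that $x^\alpha P(\sum_nM_1\cdots M_nQ_{n+1}>x)$ has a finite limit. We have checked these conditions for $M_n=e^{\zeta_n}$ and the cycle integrals of $e^A$. This proves i) for the process started at $0$. The moment bounds up to $\tau_0$ extend it to the stationary process.

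ii) Let $\eta_n$ be the integral of $(1+|X|)e^{|A|}$ over the $n$-th cycle, with $A$ measured from the start of that cycle. Then $\tilde{\mathbb E}\log^+\eta_1<\infty$. Put $y'=y+4\|a\|_\infty$, and let $\nu$ be the first $n$ with $\Sigma_n>y'$. We claim that

$$\Sigma_\nu-y',\qquad\sum_{n<\nu}e^{-\Sigma_n}\eta_{n+1},\qquad\sum_{n<\nu}e^{\Sigma_n-y'}\eta_{n+1}$$

are tight under $\tilde P$, uniformly in $y\ge0$.

The first is the overshoot of a random walk with finite positive mean. The second is bounded by an almost surely convergent series. For the third, note that the expected number of visits of $\Sigma$ to a unit interval is uniformly bounded. So the probability that it exceeds $K_1$ is at most

$$C\sum_{j\ge0}\tilde{\mathbb E}\big[1\wedge(e^{-j}\eta_1/K_1)\big],$$

which tends to $0$ as $K_1\to\infty$.

Thus, for some $K_1$, all three variables are at most $K_1$ with $\tilde P$-probability at least $1/2$. The same event has $P$-probability at least $\frac12e^{-\alpha(y'+K_1)}$.

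It remains to attach a beginning and an end, each of fixed positive probability. At the beginning we require $\int_{-\infty}^0e^{-A}du\le K_2$, which is possible because $\lambda<0$. We also require that $X$ stay in $[-1,1]$ from time $0$ until its first zero after time $1$, and that this zero occur before time $2$. The cycles start there. After cycle $\nu$, we require that $X$ stay in a fixed compact set for two units of time, and in $\mathcal J$ during the second unit. For $K$ large, $G(y,t)$ then holds throughout that second unit. $\square$

Define $\omega_\alpha(\varepsilon)$ to be $\varepsilon^\alpha$ if $\alpha<2$, $\varepsilon^2L$ if $\alpha=2$, and $\varepsilon^2$ if $2<\alpha\le\infty$.

**Theorem 3.2.** *Assume (H) and $\lambda\ne0$. At $\varepsilon=0$ we have $V=\lambda^+$. As $\varepsilon\downarrow0$:*

*i) if $\lambda<0$ and $h$ is not constant, then $V\asymp\omega_\alpha(\varepsilon)$;*

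*ii) if $\lambda>0$ and $h-2c$ is not constant, then $V-\lambda\asymp\omega_\alpha(\varepsilon)$ for $\alpha\le2$, and $V-\lambda=O(\varepsilon^2)$ for $\alpha>2$.*

Proof: *Case 1: $(\lambda<0)$.* We treat every $g=h+\vartheta c$ with $|\vartheta|\le2\varepsilon^2$. Then $f'=a+O(\varepsilon^2)$ uniformly.

*Upper bound.* Let $F_t=\int_0^tf'(X_u)\,du$ and $\mathcal R=C_1(1+\int_0^\infty e^{F_t}dt)$, with $C_1$ large. A solution $D$ as in Lemma 2.4 satisfies $|D|'\le f'(X)|D|+CD^2$. If $\mathcal R|D_0|\le1$, integrating this Bernoulli inequality gives $|D_t|\le2|D_0|e^{F_t}$. Since $\sup e^F\le1+C\int e^Fdt$, we get $\int|D|^2dt\le\mathcal R^2|D_0|^2$. Moreover,

$$\int_0^\infty e^{F_t}dt\le C\int_0^\infty e^{A_t}dt+\int_{\varepsilon^{-2}}^\infty e^{A_t+C\varepsilon^2t}dt.$$

Fix $0<q<1\wedge\alpha$. For small $\varepsilon$, (3.1) shows that both terms have bounded $q$-th moments, and that the moment of the second is $O(e^{-1/(C\varepsilon^2)})$. So Lemma 2.4 applies, and the second term is negligible.

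For $\alpha\le2$, integrating the tail bound of Lemma 3.1 i) gives $V\le C\omega_\alpha(\varepsilon)$. For $\alpha>2$, (3.1) shows that $\int_0^\infty e^Adt\in L^2$, so $V\le C\varepsilon^2$. At $\varepsilon=0$, Lemma 2.4 gives $V=0$.

*Lower bound.* Choose $\mathcal J$ so that $h'$ does not vanish on it, and suppose first that $\alpha\le2$. Fix $T$ and $t\in[1,T]$, and put $k=T-t$. We apply Lemma 2.3 with $v=1_{[k,k+1]}$ and

$$G'_k=\Big\{\int_0^Te^{A_k-A_u}du\le3K\Big\}.$$

Since $1_{G'_k}\le3Ke^{-A_k}/\int_0^Te^{-A_u}du$, these events have bounded overlap:

$$\int_0^T1_{G'_k}\,dk\le3K.\tag{3.2}$$

Now move the origin of time to $k$, and work on $G(y,t)$ with $0\le y\le L-y_0$, where $y_0$ is a large constant. The two integral conditions and the Cauchy–Schwarz inequality give $t\le Ke^{y/2}$. Thus $\varepsilon^2t\to0$. By (2.5),

$$D_u=\varepsilon\int_0^{u\wedge1}e^{\bar A_u-\bar A_w}dw,\qquad|\bar A_u-A_u|\le C\int_0^uD_w\,dw+C\varepsilon^2t,$$

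where $\bar A$ is the integral of the difference quotient of $f$ between $X$ and $X+D$.

As long as $|\bar A-A|\le1$, we have $0\le D_u\le C\varepsilon e^{A_u}$, and hence $\int_0^u(1+|X|)D\,dw\le C\varepsilon e^y$. For large $y_0$, continuity shows that these bounds hold up to time $t$. It follows that $D_t\asymp\varepsilon e^y$ and $\sup D\le1$, and so $|\delta_t|\ge\varepsilon e^y/C$. It also follows that $|A\circ\Theta-A|\le1$, so $G(y,t)\subset G'_k\cap\Theta^{-1}G'_k$.

We must still control $Z$ on this rare event. Itô's formula for $\int_{X_u}^{X_u+D_u}g(x)\,dx$ gives the pathwise bound

$$\Big|\int_0^t\delta\,dN\Big|\le C(1+|X_t|)D_t+C\int_0^t(1+|X|)(D+\varepsilon v)\,du\le C.$$

Also $|N_1|\le C$ and $\int_0^t\delta^2du\le C$ on $G(y,t)$. Given $X$, the remaining part of $\log Z$ is an integral with respect to $N'$, and so is centered Gaussian. Therefore $\mathbb E(1\wedge Z\,|\,X)\ge1/C$ on $G(y,t)$.

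Let $y$ run through the multiples of $K+1$ in $[0,L-y_0]$. The events $G(y,t)$ are then disjoint. Apply Lemma 2.3 to their union, integrate over $t$, and use (3.2):

$$e(T)\ge\frac1C\sum_y\varepsilon^2e^{2y}\int_1^TP(G(y,t))\,dt.$$

Let $T\to\infty$. By Lemma 3.1 ii),

$$V\ge C^{-1}\varepsilon^2\sum_ye^{(2-\alpha)y}\ge\omega_\alpha(\varepsilon)/C.$$

If $\alpha>2$, use the same argument with the single value $y=-2\|a\|_\infty$ and $t\in[1,2]$. For large $K$ these events have probability bounded below, which gives $V\ge\varepsilon^2/C$.

*Case 2: $(\lambda>0)$.* Lemma 2.1 gives $V(h)=\lambda+O(\varepsilon^2)+V(g)$, where $g=(2c-h)-2(1-\rho)c$. Replacing $h$ by $2c-h$ changes $a$ into $-a$ and leaves $\alpha$ unchanged. So Case 1 applies to $V(g)$. $\square$

**Remark 3.3.** *i) Every exponent occurs in both phases. Take $c(x)=-x$ and $h(x)=-x-\frac14(\sin x+kx)$, so that $a=\frac14(\cos x+k)$. The critical value is $k=-e^{-1/4}$. As $k$ moves from there to $-1$, or to $1$, the exponent $\alpha$ increases continuously from $0$ to $\infty$.*

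*ii) Both exceptions are necessary. If $h$ is constant, then $V=0$. If $h-2c$ is constant, Lemma 2.1 gives $V=\lambda+O(\varepsilon^2)$ whatever $\alpha$ is.*

*iii) The theorem gives the exact order. We do not prove that $(V-\lambda^+)/\omega_\alpha(\varepsilon)$ converges.*

## 4 Filtering error at the critical point

In this section $\lambda=0$. Define

$$s^2=4\int_{\mathbb R}\frac1{p(x)}\Big(\int_{-\infty}^xa\,p\Big)^2dx.$$

This is positive exactly when $a\not\equiv0$, that is, when $c-h$ is not affine.

**Theorem 4.1.** *Assume (H), $\lambda=0$ and $a\not\equiv0$.*

*i) As $\varepsilon\downarrow0$,*
$$V\sim\frac{s^2}{2\log(1/\varepsilon)}.$$

*ii) If $h(x)$ is replaced by $h(x)-\ell x/L$ with fixed $\ell\neq0$, so that the Lyapunov exponent becomes $\ell/L$, then*
$$LV\to\frac{\ell}{1-e^{-2\ell/s^2}}.$$

*iii) At $\varepsilon=0$, we have $I_T\sim s\sqrt{2T/\pi}$ and $e(t)\sim s\sqrt{2/(\pi t)}$.*

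The proof uses a variant of the upward truncated variation (cf. Łochowski [17]). For a path $w$ on a compact interval with $w(0)=0$, and $0<b\le\infty$, put

$$\mathcal U_b(w)=\sup\Big\{w(v_0)+\sum_{i=1}^m\big(w(v_i)-w(u_i)-b\big)\Big\}.$$

The supremum is over $m\ge0$ and $v_0\le u_1\le v_1\le\dots\le u_m\le v_m$. We need two elementary facts.

(a) Reflect $w$ in $[-b,0]$, starting from $0$, in continuous or discrete time. Then $\mathcal U_b(w)$ is the total push at the upper wall. Indeed, each term of the sum is at most the push during its time interval. Equality holds if the $v_i$ end the successive runs of pushes at $0$, and the $u_i$ end the runs at $-b$ between them.

(b) $\mathcal U_b(w)$ is jointly continuous in $(b,w)$, for the uniform norm, at every continuous $w$. Indeed, $\|w-w'\|_\infty\le\delta$ implies $\mathcal U_{b+2\delta}(w)\le\mathcal U_b(w')+\delta$. Moreover $b\mapsto\mathcal U_b(w)$ is finite and convex, and equals $\max w$ for large $b$.

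**Lemma 4.2.** *Let $g(x)=h(x)-\vartheta x$. Let $T\to\infty$, with $\vartheta$ and $\varepsilon$ varying so that $\vartheta\sqrt T\to\ell\in\mathbb R$ and $L/\sqrt T\to b\in(0,\infty]$. The value $\varepsilon=0$ is allowed. Let $w$ be a Brownian motion on $[0,1]$ with drift $\ell$ and variance $s^2$. Then*

$$I_T/\sqrt T\to\mathbb E\,\mathcal U_b(w).$$

*If $b<\infty$, then also $\liminf I(B;Y|X_0)/\sqrt T\ge\mathbb E\,\mathcal U_b(w)-b$.*

Proof: *Step 1: scaling.* Define $\chi$ by $\chi'(x)=-2p(x)^{-1}\int_{-\infty}^xap$. Then $\mathcal L\chi=-a$. By (H) and $\lambda=0$, the function $\chi'$ is bounded, and $\int\chi'^2p=s^2$. With $F_t=\int_0^tf'(X_u)\,du$ and $M_t=\int_0^t\chi'(X)\,dN$, Itô's formula gives

$$F_t=M_t+\chi(X_0)-\chi(X_t)+\int_0^t(\vartheta+O(\varepsilon^2))\,du.\tag{4.1}$$

Divide $[0,T]$ into $n=\lfloor T^{1/4}\rfloor$ equal blocks with endpoints $t_k$, and put $\omega=T^{2/5}$. Let $\Gamma$ be the event that $|B|\le T$ and $|X|\le T^{1/4}$ on $[0,T]$, and that $F$ oscillates by at most $\omega$ on each block.

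The variable $\sup_{[0,1]}|X|$ has moments of all orders. Together with the exponential martingale inequality, this shows that $P(\Gamma^c)$ decays faster than any power of $T$. By the ergodic theorem and the martingale central limit theorem, $F_{T\cdot}/\sqrt T$ converges in law to $w$. The same holds for the step function $F^\sharp$ obtained by sampling $F$ at the $t_k$.

*Step 2: lower bound.* Let $\eta_0=X_0$ and $\eta_{k+1}=B_{t_k+1}-B_{t_k}$ for $0\le k<n$. Subtract from $dB$ the term $\eta_{k+1}dt$ on each $[t_k,t_k+1]$, and call the result $B^\perp$. It is independent of $\eta=(\eta_0,\dots,\eta_n)$, so

$$I_T\ge I(\eta;Y,B^\perp).$$

For fixed $(Y,B^\perp)$, equation (2.1) makes $X$ a $C^1$ function of $\eta$. For $i<j$,

$$\frac{\partial X_{t_j}}{\partial\eta_0}=e^{F_{t_j}},\qquad\frac{\partial X_{t_j}}{\partial\eta_{i+1}}=\varepsilon\int_{t_i}^{t_i+1}e^{F_{t_j}-F_u}du\ge e^{F_{t_j}-F_{t_i}-L-C}.$$

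Call a sequence $0\le j_0\le i_1<j_1\le\dots\le i_m<j_m\le n$ a pattern. If $\varepsilon=0$, allow only $m=0$. There are at most $4^{n+1}$ patterns. To each one associate the map $\Psi:\mathbb R^{n+1}\to\mathbb R^{n+1}$ that replaces $\eta_0$ by $X_{t_{j_0}}$, replaces each $\eta_{i_l+1}$ by $X_{t_{j_l}}$, and keeps the other coordinates.

In the replaced coordinates, $\Psi$ is triangular with positive diagonal derivatives. So it is injective, and $\varphi(\Psi(\eta))\det D\Psi(\eta)$ is a subprobability density, where $\varphi$ is the standard Gaussian density. Let $\bar p(\eta|Y,B^\perp)$ be the average of these densities over all patterns. If $p_\eta$ is the density of $\eta$, nonnegativity of relative entropy gives

$$I(\eta;Y,B^\perp)\ge\mathbb E\log\bar p(\eta|Y,B^\perp)-\mathbb E\log p_\eta(\eta).$$

For every pattern, $|\Psi(\eta)|^2\le|\eta|^2+\sum_jX_{t_j}^2$, and the right side has mean $O(n)$. Keep only the pattern with the largest determinant. This yields

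$$I_T\ge\mathbb E\,\mathcal U_{L+C}(F^\sharp)-Cn.$$

Fact (b) and Fatou's lemma give the lower bound for $I_T$.

Conditionally on $X_0$, the same argument works without the coordinate $\eta_0$. The first term in $\mathcal U$ must then be counted as one more pair, starting at time $0$. This costs at most $L+C$ and proves the last assertion of the lemma.

*Step 3: upper bound.* For $\theta\in\mathbb Z^n$, let $\bar X$ solve $d\bar X=f(\bar X)\,dt+\rho\,dY$, with $\bar X_{0-}=0$ and with a jump $\theta_ke^{-3\omega}$ at each $t_k$, $k<n$. Give the predictor $g(\bar X)$ the weight $\frac12\prod_k\pi_0(\theta_k)$, where

$$\pi_0(j)\propto(1+|j|)^{-1}\log^{-2}(3+|j|).$$

Give the zero predictor the weight $\frac12$. We show that on $\Gamma$ some predictor of large enough weight follows $X$ closely.

Let $D=\bar X-X$. Within a block, $dD=\bar a_tD\,dt-\varepsilon\,dB$, where $\bar a$ is bounded and $|\bar a_t-f'(X_t)|\le C|D_t|$. Use variation of constants and integrate the noise term by parts. On $\Gamma$, for large $T$, and as long as $|D|\le e^{-\omega}$, we obtain

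$$|D_t|\le e^{F_t-F_{t_k}+1}|D_{t_k}|+e^{-L+2\omega}.\tag{4.2}$$

For large $T$ we have $b_T:=L-6\omega>0$. So if $|D_{t_k}|\le e^{-3\omega}$, then (4.2) and the bound $|D|\le e^{-\omega}$ hold on the whole block.

Let $z_k$ be the walk with steps $F_{t_{k+1}}-F_{t_k}+2$, started at $0$ and reflected in $[-b_T,0]$. Let $l_k$ be its push at the upper wall at step $k$. We choose $\theta$ inductively so that

$$|D_{t_k}|\le e^{-3\omega+z_k}.$$

At time $0$ this is possible with $|\theta_0|\le Te^{3\omega}$. If it holds at $t_{k-1}$, then (4.2) gives $|D_{t_k-}|\le e^{-3\omega+z_k+l_k}$. If $l_k=0$, take $\theta_k=0$. Otherwise $z_k=0$, and some integer with $|\theta_k|\le e^{l_k}$ restores the bound.

For this $\theta$ we have $Q_\theta\le CTe^{-2\omega}$. By fact (a), minus the logarithm of its weight is at most

$$\sum_kl_k+3\omega+Cn\log T\le\mathcal U_{b_T}(F)+C\omega.$$

Apply Lemma 2.2 with $\gamma=T$, using the zero predictor on $\Gamma^c$. The contribution of $\Gamma^c$ tends to $0$ by the Cauchy–Schwarz inequality. Thus

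$$I_T\le(1+1/T)\,\mathbb E[\mathcal U_{b_T}(F);\Gamma]+o(\sqrt T).$$

Finally, fix $0<b'<b$. By (4.1), on $\Gamma$ and for large $T$,

$$\mathcal U_{b_T}(F)\le\mathcal U_{b'\sqrt T}(M)+C\sqrt T.$$

The martingale $M$ is a Brownian motion run for a time at most $CT$. By fact (a) and scaling, the right side divided by $\sqrt T$ is bounded in $L^2$. So fact (b) allows us to pass to the limit. $\square$

Proof of Theorem 4.1: Take $\vartheta=\ell/L$, with $\ell=0$ for part i), and $T=\tau L^2$. Consider Brownian motion with drift $\ell$ and variance $s^2$, started at $0$ and reflected in $[-1,0]$. Let $u(\tau)$ be its expected push at $0$ up to time $\tau$. Lemma 4.2, Brownian scaling and (2.4) give

$$\frac{u(\tau)-1}\tau\le\liminf_{\varepsilon\to0}LV\le\limsup_{\varepsilon\to0}LV\le\frac{u(\tau)}\tau.$$

The stationary density of the reflected process is proportional to $e^{2\ell x/s^2}$. The ratio $u(\tau)/\tau$ converges to $s^2/2$ times the value of this density at $0$ (cf. Harrison [12]). Letting $\tau\to\infty$ proves i) and ii).

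For iii), take $b=\infty$ and $\ell=0$. Then $\mathbb E\,\mathcal U_\infty(w)=\mathbb E\max w=s\sqrt{2/\pi}$. Since $e$ is nonincreasing, the monotone density theorem gives its asymptotics. $\square$

**Remark 4.3.** *The limits depend on $c$ and $h$ only through $s$. At the critical point, an arbitrarily small nonlinearity in $c-h$ changes the order of $V$ from $\varepsilon$ to $1/\log(1/\varepsilon)$.*

## 5 Several stocks

The exponent $\alpha$ does not rely on the order structure of the line or on reversibility. Let $X,W,B,Y$ take values in $\mathbb R^d$, with $X$ the stationary solution of (1.2) and $dY=h(X)\,dt+dW$. Let $J_{u,t}$ solve

$$\partial_tJ_{u,t}=(Dc-Dh)(X_t)J_{u,t},\qquad J_{u,u}=\mathrm{Id},$$

and write $J_t=J_{0,t}$.

**Theorem 5.1.** *Suppose that $c,h\in C^2(\mathbb R^d;\mathbb R^d)$ have bounded first and second derivatives, and that for some $\kappa>0$ and all $x,y$,*

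$$\langle c(x)-c(y),x-y\rangle\le-\kappa|x-y|^2,\qquad|h(x)-h(y)|\ge\kappa|x-y|.$$

*Suppose also that $\lambda:=\lim t^{-1}\mathbb E\log\|J_t\|<0$. Then $\Lambda(q)=\lim t^{-1}\log\mathbb E\|J_t\|^q$ exists for $q\ge0$, the number $\alpha=\sup\{q>0:\Lambda(q)<0\}$ lies in $(0,\infty]$, and*

$$V=\varepsilon^{\min(\alpha,2)+o(1)}\qquad\text{as }\varepsilon\downarrow0.$$

Proof: *Step 1: decoupling.* Strong dissipativity gives a logarithmic Sobolev inequality for the invariant law, without any symmetry assumption (cf. [7]). By Gross's argument (cf. [1], Section 5.2), for $1<p_1<p_2<\infty$ the semigroup of $X$ is then a contraction from $L^{p_1}$ to $L^{p_2}$ at large times.

Fix $\nu>1$, and define $p_2$ by $1/\nu+2/p_2=1$, with conjugate exponent $p_1$. Let $\Psi\ge0$ be a functional of $X$ on $[0,t]$. By Hölder's inequality, the operator $\phi\mapsto\mathbb E_\cdot[\Psi\,\phi(X_t)]$ has norm at most $\|\Psi\|_\nu$ from $L^{p_2}$ to $L^{p_1}$. Composing such operators with the semigroup gives

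$$\mathbb E\prod_i\Psi_i\le\prod_i\|\Psi_i\|_\nu\tag{5.1}$$

for functionals of time intervals separated by gaps of a length depending only on $\nu$.

Removing such a gap from an interval changes $\|J\|$ by a bounded factor. Hence, for all large $n$,

$$\limsup_{t\to\infty}\frac1t\log\mathbb E\|J_t\|^q\le\frac{qC_\nu}n+\frac1{n\nu}\log\mathbb E\|J_n\|^{q\nu}.\tag{5.2}$$

Take the lower limit in $n$, and then let $\nu\downarrow1$, using $|\log\|J_n\||\le Cn$. This shows that $\Lambda$ exists. It is convex and Lipschitz. Taking $\nu=2$, $n$ large and then $q$ small in (5.2) gives $\Lambda(q)<0$. So $\alpha>0$.

*Step 2: upper bound.* Fix $0<q<\alpha$. By (5.1), we can choose $n$ large and $\eta>0$ small so that

$$\Pi_m=\prod_{i=1}^m\big(\|J_{(i-1)n,in}\|+\eta\big)\quad\text{satisfies}\quad\mathbb E\Pi_m^q\le2^{-m}.$$

Then $\mathcal R=C_1\sum_{m\ge0}\Pi_m$ has a finite $q$-th moment.

Over one block, the equation $\dot D=f(X+D)-f(X)$ maps $D$ to $J_{(i-1)n,in}D+O(|D|^2+\varepsilon^2|D|)$. Suppose that $C_1$ is large, $\varepsilon$ is small and $\mathcal R|D_0|\le1$. Induction gives $|D_{mn}|\le\Pi_m|D_0|$. The remainder created in block $i$ is amplified by at most $\Pi_m/\Pi_i$, so

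$$|D_{mn}-J_{mn}D_0|\le C\mathcal R|D_0|\big(\mathcal R|D_0|+m\varepsilon^2\big).\tag{5.3}$$

The bound on $|D_{mn}|$ shows that Lemma 2.4 applies. It gives $V\le C\varepsilon^{\min(q,2)}$.

*Step 3: a large deviation bound.* Suppose that $\alpha<\infty$. We claim that for some $C_2$, with $t=\lceil C_2y\rceil$,

$$P_y:=\max_{j\le t}P(\|J_j\|\ge e^y)\ge e^{-\alpha y-o(y)}\qquad(y\to\infty),\tag{5.4}$$

where $j$ runs over integers.

Since $\Lambda(\alpha)=0$, we have $\mathbb E\|J_t\|^\alpha=e^{o(t)}$. The part of this expectation where $\|J_t\|<e^y$ is at most $e^{\alpha y/2}\mathbb E\|J_t\|^{\alpha/2}$, which is below $e^{-y}$ if $C_2$ is large. Split the rest according to the first integer $j$ with $\|J_j\|\ge e^y$. By (5.1) it is at most

$$Ce^{\alpha y}\sum_{j\le t}\mathbb E\big[\|J_{j,t}\|^\alpha;\|J_j\|\ge e^y\big]\le e^{\alpha y+t\Lambda(\alpha\nu)+o(t)}P_y^{1/\nu}.$$

Letting $\nu\downarrow1$ proves (5.4).

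*Step 4: lower bound.* In Lemma 2.3, take $G'$ to be the whole space. Let $v$ equal a coordinate vector $\mathbf e$ on an interval of small fixed length $t_1\le1$, and vanish elsewhere. By stationarity, this interval may be placed as late as we like. Move the origin of time to its end. Then $D_0=\varepsilon t_1(\mathbf e+O(t_1))$. Taking this origin as the terminal time gives $V\ge\varepsilon^2/C$, which suffices when $\alpha\ge2$.

Let $\alpha<2$, and fix a small $\beta>0$. In Step 2 choose $q$ with $(1-2\beta)q>(1-3\beta)\alpha$. Use (5.4) with $y=(1-3\beta)L$, and Markov's inequality for $\mathcal R$. For some multiple $t=O(L)$ of $n$ and some coordinate vector $\mathbf e$, the event

$$G=\big\{|J_tD_0|\ge\varepsilon^{3\beta}/C,\ \ \varepsilon\mathcal R\le\varepsilon^{2\beta}\big\}$$

has probability at least $\varepsilon^\alpha$ when $\varepsilon$ is small.

On $G$, (5.3) gives $|\delta_t|\ge\kappa|D_t|\ge\varepsilon^{3\beta}/C$, and $\int|\delta|^2du\le1$. By the exponential martingale inequality,

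$$P\big(G,\ \log Z<-3\sqrt L-1\big)\le\varepsilon^{9/4}.$$

Lemma 2.3 now gives $V\ge\varepsilon^{\alpha+6\beta+o(1)}$. Let $\beta\downarrow0$. $\square$

## 6 Value of information under the rates spread and logarithmic utility

We return to one stock. Put

$$\Phi(m)=\max_\xi\Big\{r+\xi(m-r)-(R-r)(\xi-1)^+-\tfrac12\sigma^2\xi^2\Big\}.$$

The maximizer is $\Phi'(m)$, the median of $(m-R)/\sigma^2$, $1$ and $(m-r)/\sigma^2$. This is the strategy of Xiong and Yang ([25], Theorem 3.2). Applying Itô's formula to $\log\mathcal X_T$ and maximizing pointwise in each filtration, we get

$$\Delta(T)=\int_0^T\mathbb E\big[\Phi(\mu_t)-\Phi(m_t)\big]\,dt.$$

The strategy is constant for $m\in[r+\sigma^2,R+\sigma^2]$, so errors inside this band cost nothing. The next theorem shows that the filtering error cannot hide there.

**Theorem 6.1.** *Assume (H) and $\inf|h'|>0$, and fix $R\ge r$. There is a constant $C$, independent of $T$ and $\varepsilon$, such that*

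$$C^{-1}I_T\le\Delta(T)\le I_T.$$

*If $R=r$, then $\Delta(T)=I_T$.*

Proof: Since $0\le\Phi''\le\sigma^{-2}$,

$$\frac{\sigma^2}2\big(\Phi'(\mu)-\Phi'(m)\big)^2\le\Phi(\mu)-\Phi(m)-\Phi'(m)(\mu-m)\le\frac{(\mu-m)^2}{2\sigma^2},$$

with equalities if $R=r$. At $(\mu_t,m_t)$ the linear term has mean zero. This proves the upper bound and the last assertion.

Let $\phi=\Phi'(\sigma h)$, and let $e_\phi(t)$ be the mean square filtering error of $\phi(X_t)$. It remains to show that $e(t)\le Ce_\phi(t)$. Let $U_t$ be the conditional law of $X_t$ given $\mathcal G_t$. Then

$$e(t)\le C\,\mathbb E\iint|x-x'|^2\,U_t(dx)U_t(dx').\tag{6.1}$$

The function $\phi$ is monotone, and $|\phi'|\ge1/C$ outside some interval $[-K,K]$. We split the integral into two parts.

*Case 1: $(\max(|x|,|x'|)>3K)$.* At least half of the segment from $x$ to $x'$ lies outside $[-K,K]$. So $|x-x'|\le C|\phi(x)-\phi(x')|$, and these pairs contribute at most $Ce_\phi(t)$.

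*Case 2: $(|x|,|x'|\le3K)$.* Solve (2.1) on $[0,1]$ from $x$ and from $x'$ with the same $(Y,B)$, and call the solutions $X$ and $X'$. Then $|X_u-X'_u|\asymp|x-x'|$. By (2.2), the laws $P_x$ and $P_{x'}$ of $(Y,B)$ have a likelihood ratio whose logarithm is bounded in $L^2(P_x)$, uniformly in $x,x'$ and $\varepsilon$.

Hence, with $P_x$-probability at least $1/C$, both $X_1$ and $X'_1$ exceed $K$ and this ratio is at least $1/C$. As in Lemma 2.3, every estimator $\hat\phi$ based on $Y$ satisfies

$$\mathbb E_x(\phi(X_1)-\hat\phi)^2+\mathbb E_{x'}(\phi(X'_1)-\hat\phi)^2\ge|x-x'|^2/C.$$

Apply this on $[t,t+1]$, conditionally on $\mathcal G_t$, and integrate against $U_t\otimes U_t$. These pairs contribute at most $Ce_\phi(t+1)$ to (6.1). Since $e_\phi$ is nonincreasing, the proof is complete. $\square$

**Remark 6.2.** *Assume the hypotheses of Theorem 6.1.*

*i) For every fixed spread, the long-run growth rate lost through partial information has order $\omega_\alpha(\varepsilon)$ if $\lambda<0$, order $1/\log(1/\varepsilon)$ if $\lambda=0$ and $a\not\equiv0$, and order $1$ if $\lambda>0$.*

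*ii) At $\lambda=\varepsilon=0$, which is the singular point in Remark 2.2 of [25], the value $\Delta(T)$ has order $\log T$ in the linear model. It has order $\sqrt T$ as soon as $c-h$ is not affine.*
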